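# An Explicit Approximation Factor for Greedy Influence Maximization in Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of $k$ seed vertices of largest expected influence in an undirected network, under the independent cascade model. Khanna and Lucier showed that the greedy algorithm is a $(1-1/e+c)$-approximation for this problem, for an unspecified constant $c>0$.

We prove that the greedy algorithm is a $0.65$-approximation, so that one may take $c=0.0178$. The main tool is a new three-point inequality for bond percolation on arbitrary finite graphs, which also settles a conjecture of Gladkov and Zimin. We complement the guarantee with undirected networks on which the greedy algorithm obtains less than $0.774$ of the optimum.

## 1 Introduction

In the independent cascade model, each edge of a network is present independently with a given probability, and a set of seeds influences every vertex it can reach along present edges. The influence maximization problem asks for $k$ seeds that influence the largest expected weight. Kempe, Kleinberg and Tardos [7] showed that the objective is monotone and submodular. The greedy algorithm therefore achieves a factor $1-1/e\approx0.6321$ [9], and in directed networks no efficient algorithm does better unless P = NP.

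Khanna and Lucier [8] discovered that undirected networks behave differently: there, the greedy algorithm achieves $1-1/e+c$ for some absolute constant $c>0$. Their argument excludes instances that are extremely close to the directed worst case. It gives no value for $c$, and they left a substantial constant as a problem for future work. To our knowledge none has been found since, and recent work [2] still quotes the result in its original form.

**Our Results and Techniques.** Our main result (Theorem 1) is that the greedy algorithm achieves a factor $0.65$ on every undirected network, for every $k$. As in [8], vertices may be weighted and seeds may be restricted to a prescribed set. We also show that its factor can be less than $0.774$ (Theorem 3). We do not determine the exact factor, which lies between these two numbers.

The classical analysis is tight only if almost all of the weight that greedy collects lies in components containing exactly one optimal vertex. Call such weight *exclusive*. Components with no optimal vertex, or with several, produce a surplus over $1-1/e$. Our proof keeps account of this surplus at every step, and has three parts.

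First, we explain how a greedy vertex $g$ can collect exclusive weight. It may do so *directly*, by connecting to an optimal vertex $o$ and inheriting the influence that $o$ would typically have. Any further exclusive weight is a covariance. We show that this covariance is always accompanied by weight that no optimal vertex reaches. For three vertices, the underlying inequality (Theorem 2) reads

$$\Pr[x\leftrightarrow y\leftrightarrow z]-\Pr[x\leftrightarrow z]\Pr[y\leftrightarrow z]\le 2q\ln\frac{\Pr[x\leftrightarrow y]+q}{2q},\qquad q=\Pr[x\leftrightarrow y,\ x\not\leftrightarrow z].$$

It takes the place of the XYZ Lemma of [8]. Its important feature is that the product on the left has coefficient one.

Second, we show that $g$ can collect much weight directly only if it is fairly likely to connect to the optimal solution. The difficulty is that the influence of $o$, conditioned on the cascade so far, may be much larger than its mean. We bound the total effect of such events by running a second, independent cascade.

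Third, if $g$ is fairly likely to connect to the optimal solution, then positive correlation often places two optimal vertices in its component. The exception is when $g$ overlaps only a few optimal vertices. In that case their marginal values fall below the others, which again yields a surplus.

**Related work.** Schoenebeck and Tao [11] proved APX-hardness for undirected networks in both the cascade and linear threshold models. Schoenebeck, Tao and Yu [12] showed that greedy has no constant surplus in the undirected linear threshold model. De Azevedo and Hennebelle [2] use percolation inequalities to bound adaptivity gaps, and report gaps in the original proof of the XYZ Lemma. Our proof does not use any lemma from [8], although its plan of passing from overlapping influence to connections among optimal vertices comes from that paper.

The closest probabilistic work is that of Gladkov [3]. He combined depth-first search with independent copies of the realization to prove a three-point inequality with constant $8$. He deduced that $\Pr[x\leftrightarrow y\leftrightarrow z]\le 8\Pr[x\leftrightarrow z]\Pr[y\leftrightarrow z]+o(1)$ as $q\to0$. Theorem 2 replaces $8$ by $1$ in this implication, as conjectured by Gladkov and Zimin [5] (see [3, Section 7.3 and Conjecture 10.1]). We follow Gladkov in using depth-first search and a second copy. We also use the fact that a randomized search is equally likely to find either of two exits first. This is due, for a variant of our search, to Gladkov and Pak [4], and its use in percolation is suggested in [3, Remark 6.4]. A similar coin argument on graphs of degree three appears in [10].

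## 2 Preliminaries

An instance consists of a finite undirected graph $G=(V,E)$, edge probabilities $p_e$, vertex weights $w(v)\ge0$, a set $U\subseteq V$ of allowed seeds, and a budget $k\le|U|$. A *realization* $H$ contains each edge $e$ independently with probability $p_e$. Write $C(S)$ for the union of the components of $H$ that meet $S$, and $v\leftrightarrow S$ for the event $v\in C(S)$. Set

$$\mathrm{val}(S)=\mathbb E[w(C(S))],\qquad \mathrm{val}(T\mid S)=\mathrm{val}(S\cup T)-\mathrm{val}(S).$$

The greedy algorithm starts from $S_0=\emptyset$. At step $t=0,\dots,k-1$ it chooses $g_t\in U\setminus S_t$ to maximize $\mathrm{val}(g_t\mid S_t)$, breaking ties arbitrarily, and sets $S_{t+1}=S_t\cup\{g_t\}$. Its gains $m_t=\mathrm{val}(g_t\mid S_t)$ are nonincreasing by submodularity. We write $\mathrm{GRD}=S_k$, $\mathrm{OPT}=\{o_1,\dots,o_k\}$ for an optimal solution, and $\mathrm{OPT}_{-i}=\mathrm{OPT}\setminus\{o_i\}$.

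Let $H-K$ denote $H$ with the vertices of $K$ deleted. Conditioned on $C(S)=K$, the graph $H-K$ is distributed as a realization of $G-K$. We use this fact throughout, along with two correlation inequalities.

**Harris's inequality** [6]. Two increasing functions of the realization are nonnegatively correlated, as are two decreasing functions.

**The BHK inequality** [1, Theorem 1.1]. Let $s$ be a vertex, and let $\mathcal A,\mathcal B$ be increasing events determined by the component of $s$. For $Y\subseteq V\setminus\{s\}$, let $R_Y=\{s\not\leftrightarrow Y\}$. Then

$$\Pr[\mathcal A\cap R_Y]\,\Pr[\mathcal B\cap R_{Y'}]\le\Pr[\mathcal A\cap\mathcal B\cap R_{Y\cap Y'}]\,\Pr[R_{Y\cup Y'}].$$

Finally, $a_+=\max\{a,0\}$, and $a\ln(b/a)$ is taken to be $0$ when $a=0$. The function $a\ln(b/a)$ is concave, homogeneous of degree one, and nondecreasing in $b$. Hence a nonnegative combination of its values is at most its value at the same combination of the arguments. We call this the *log-sum inequality*.

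## 3 Main Result: A Factor of 0.65 for the Greedy Algorithm

**Theorem 1.** *For every instance of undirected influence maximization, $\mathrm{val}(\mathrm{GRD})\ge0.65\cdot\mathrm{val}(\mathrm{OPT})$.*

Section 3.1 shows that a counterexample would have small surplus, and identifies three sources of surplus. Section 3.2 states the lemmas that bound these sources from below, and derives a contradiction. The probabilistic lemmas are proved in Sections 4 and 5, and the two computational lemmas in Appendix A.

### 3.1 Reduction to a Bound on the Surplus

Suppose that some run of the greedy algorithm violates Theorem 1. Scale the weights so that $\mathrm{val}(\mathrm{OPT})=k$.

We may take $k$ to be large. Replace the instance by $n$ disjoint copies and multiply the budget by $n$. Choosing $g_0$ in every copy, then $g_1$ in every copy, and so on, is a valid greedy run. From now on $k$ is the new budget and OPT is the union of the $n$ optimal solutions; we will not need this union to be optimal. We still have $\mathrm{val}(\mathrm{OPT})=k$ and $\mathrm{val}(\mathrm{GRD})<0.65k$. Asymptotic notation refers to $n\to\infty$, so every component has size and weight $O(1)$.

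**Definition 1.** For a function $F$ of a component, let

$$\mu_t[F]=\sum_v w(v)\,\mathbb E\big[F(C(v));\ v\leftrightarrow g_t,\ v\not\leftrightarrow S_t\big].$$

We identify events with their indicators, and write $N=|C\cap\mathrm{OPT}|$ for the number of optimal vertices in the component $C$. Define

$$P_t=\mu_t[N=0],\qquad X_t=\mu_t[(N-1)_+],\qquad \delta_{i,t}=\mu_t[o_i\in C],\qquad \sigma_t=\sum_i\delta_{i,t}^2.$$

Then $m_t=\mu_t[1]$ and $\sum_i\delta_{i,t}=m_t-P_t+X_t$. We also set

$$d_{i,t}=\mathrm{val}(o_i\mid S_t),\qquad \Delta_t=m_t-\frac1k\sum_i d_{i,t},\qquad r_t=1-\frac{\mathrm{val}(S_t)}k.$$

The greedy rule gives $d_{i,t}\le m_t$, so $0\le\Delta_t\le m_t$. Also, $d_{i,t+1}=d_{i,t}-\delta_{i,t}$. The classical analysis rests on the inequality $m_t\ge r_t$, which our first lemma refines.

**Lemma 1.** *For every step $t$,*
$$m_t-r_t\ \ge\ \Delta_t+\frac1k\sum_{u<t}P_u+\frac1k\sum_{u\ge t}X_u.$$

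*Proof.* We have $\sum_i d_{i,t}=\sum_v w(v)\,\mathbb E[N(C(v));\,v\not\leftrightarrow S_t]$. Split $N=\mathbf 1[N\ge1]+(N-1)_+$. The first part contributes

$$\mathrm{val}(\mathrm{OPT}\mid S_t)=kr_t+\mathrm{val}(S_t\mid\mathrm{OPT})=kr_t+\sum_{u<t}P_u.$$

The second part contributes at least $\sum_{u\ge t}X_u$. □

We will use the following functions of $\tau\in[0,1]$:

$$\theta=e^{\tau-1},\qquad A=1-\theta,\qquad B=\theta-\frac1e,\qquad b=\min\{B,3A\},\qquad \ell=\frac{0.35}\theta,\qquad \rho=\frac{\ell}{2.6}.$$

The two terms defining $b$ are equal at $\theta^*=(3+1/e)/4$. A subscript $t$ on one of these functions means evaluation at $\tau=t/k$. We write $\langle f\rangle=\frac1k\sum_{t=0}^{k-1}f_t$, and call $\Sigma=\langle\theta(m-r)\rangle$ the *surplus*.

**Lemma 2.** *For all sufficiently large $n$:*

*(a) $\Sigma<0.0179$;*

*(b) $m_t\ge\ell_t$ for every $t$;*

*(c) $m_t\le0.6$ whenever $\theta_t>\theta^*$.*

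*Proof.* Unrolling the identity $r_{t+1}=(1-1/k)r_t-(m_t-r_t)/k$ gives $r_k=1/e-\Sigma+o(1)$. Since $r_k>0.35$ and $1/e-0.35<0.01788$, part (a) follows.

By Lemma 1, $m_t\ge r_t$, and so $r_{t+1}\le e^{-1/k}r_t$. Hence $\ell_t\le r_t\le e^{-t/k}$, which gives (b).

Suppose (c) fails, and let $\tau^*=1+\ln\theta^*$. Then $m_t>0.6$ whenever $t/k\le\tau^*$. With $c=0.6e^{\tau^*}=1.373\ldots$, we obtain

$$\Sigma+o(1)\ \ge\ \int_{\ln(5/3)}^{\tau^*}e^{\tau-1}(0.6-e^{-\tau})\,d\tau=\frac{c-1-\ln c}{e}>0.02,$$

contradicting (a). □

### 3.2 Proving Theorem 1 by Bounding the Surplus

We begin by defining the weight that a greedy vertex collects directly.

**Definition 2.** For a set $K$ of vertices, let $W_i(K)$ be the expected weight of the component of $o_i$ in a realization of $G-K$, with $W_i(K)=0$ if $o_i\in K$. Let

$$K_{i,t}=C(S_t\cup\mathrm{OPT}_{-i}),\qquad \mathcal E_{i,t}=\{g_t\leftrightarrow o_i,\ o_i\notin K_{i,t}\},\qquad \pi_{i,t}=\Pr[\mathcal E_{i,t}].$$

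The *direct influence* of $g_t$ through $o_i$ is $J_{i,t}=\mathbb E[W_i(K_{i,t});\,\mathcal E_{i,t}]$. We set $J_t=\sum_iJ_{i,t}$.

The next lemma says that if $P_t$ and $X_t$ are small, then nearly all of the gain $m_t$ is direct. It is proved in Section 5.

**Lemma 3 (Direct Influence Lemma).** *For every step $t$,*
$$J_t\ \ge\ m_t-P_t-X_t-2P_t\ln\frac{m_t+P_t}{2P_t}.$$

The following two lemmas, proved in Section 4, show that direct influence forces $X_t$ or $\sigma_t$ to be large. The error terms $\xi_{i,t}$ are paid for by steps with unusually large gains.

**Lemma 4 (Truncation Lemma).** *There are numbers $\xi_{i,t}\ge0$ such that $J_{i,t}\le1.3\,\pi_{i,t}+\xi_{i,t}$ for all $i$ and $t$, and such that $\xi_t=\sum_i\xi_{i,t}$ satisfies*
$$\langle\xi\rangle\le\tfrac{29}6\,\langle(m-1.15)_+\rangle.$$

**Lemma 5 (Overlap Lemma).** *For every step $t$,*
$$2.6X_t+\sigma_t\ \ge\ (m_t-P_t+X_t)(J_t-\xi_t)_+.$$

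Let $\tilde X_t=\min\{X_t,\rho_tm_t\}$. Lemmas 3 and 5 combine into a lower bound for each step.

**Lemma 6.** *There is a continuous function $h$ on $[0,1]$, with $0\le h\le0.956\,\ell\rho B$ and $\int_0^1h>0.0182$, such that for $0<t<k$,*
$$A_tP_t+b_t\Big(\tilde X_t+\frac{\sigma_t}{2.6}\Big)\ \ge\ h_t-0.076\,\xi_t.$$

It remains to exchange $\sigma_t$ for the terms that appear in Lemma 1. Let $s$ be the number of steps with $m_t>1.15$; these are the steps $t<s$. Put $\omega_t=0$ for $t\le s$, and $\omega_t=1-B_s/B_t$ for $t>s$. The sequence $\omega$ is nondecreasing and takes values in $[0,1]$.

**Lemma 7.** *We have*
$$\Big\langle\omega b\Big(\tilde X+\frac\sigma{2.6}\Big)\Big\rangle\ \le\ \langle\omega(\theta\Delta+BX)\rangle+o(1).$$

**Proof of Theorem 1.** Write $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$ contains the terms with $t<s$. For these terms, $m_t-r_t\ge0.15+(m_t-1.15)_+$. Since $\theta\ge1/e$,

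$$\Sigma_1\ \ge\ 0.15B_s+\frac1e\langle(m-1.15)_+\rangle-o(1).\tag{1}$$

For $t\ge s$, apply Lemma 1 and exchange the order of summation. For $u\ge s$, the coefficient of $P_u/k$ is $A_u+o(1)$, and that of $X_u/k$ is $B_u-B_s+o(1)=\omega_uB_u+o(1)$. Using $\omega\le1$, and then Lemmas 7 and 6, we get

$$\Sigma_2\ \ge\ \langle\omega(AP+\theta\Delta+BX)\rangle-o(1)\ \ge\ \langle\omega h\rangle-0.076\langle\xi\rangle-o(1).\tag{2}$$

For every $t$ we have $(1-\omega_t)B_t\le B_s$. Also $\int_0^1\ell\rho=0.1225(e^2-1)/5.2<0.151$. It follows that

$$\langle(1-\omega)h\rangle\le0.956B_s\langle\ell\rho\rangle\le0.15B_s+o(1).$$

Since $0.076\cdot29/6<1/e$, Lemma 4 gives $0.076\langle\xi\rangle\le\frac1e\langle(m-1.15)_+\rangle$. Adding (1) and (2) now yields

$$\Sigma\ \ge\ \langle h\rangle-o(1)\ \ge\ 0.0182-o(1).$$

This contradicts Lemma 2(a) for large $n$. □

## 4 Proofs of the Truncation and Overlap Lemmas

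**Proof of Lemma 4.** Fix a level $L\in[1.15,1.45]$, and abbreviate $K_i=K_{i,0}=C(\mathrm{OPT}_{-i})$. The function $W_i$ is decreasing, and $K_i\subseteq K_{i,t}$. Therefore

$$J_{i,t}\le L\pi_{i,t}+\xi_{i,t}(L),\qquad\text{where}\quad \xi_{i,t}(L)=\mathbb E\big[(W_i(K_i)-L)_+;\ \mathcal E_{i,t}\big].$$

For fixed $i$, the events $\mathcal E_{i,t}$ are disjoint, since each specifies the step at which $o_i$ is first reached. Hence

$$\sum_{i,t}\xi_{i,t}(L)\le\sum_i\mathbb E\,(W_i(K_i)-L)_+.\tag{3}$$

Let $S'=\{g_t:m_t>L\}$. This is a prefix of the greedy sequence, and a proper one because $\sum_tm_t<k$. The greedy rule then gives $\mathrm{val}(o_i\mid S')\le L$ for every $i$.

Let $K'$ be the set $C(S')$ in a second, independent realization. For any fixed $K$,

$$\mathbb E\,W_i(K\cup K')\le\mathbb E\,W_i(K')=\mathrm{val}(o_i\mid S')\le L.$$

Since also $W_i(K\cup K')\le W_i(K)$, we obtain

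$$\begin{aligned}\mathbb E\,(W_i(K_i)-L)_+&\le\mathbb E\big[W_i(K_i)-W_i(K_i\cup K')\big]\\&=\sum_vw(v)\Pr\big[v\leftrightarrow o_i\text{ in }H-K_i\text{ but not in }H-(K_i\cup K')\big].\end{aligned}$$

On the last event, the component of $v$ in $H$ is disjoint from $K_i$, and its only optimal vertex is $o_i$. These events are therefore disjoint for different $i$. Each of them implies that $v$ is connected to OPT in $H$ but not in $H-K'$.

The expected weight connected to OPT in $H-K'$ is $\mathrm{val}(\mathrm{OPT}\mid S')$. So the right side of (3) is at most

$$\mathrm{val}(\mathrm{OPT})-\mathrm{val}(\mathrm{OPT}\mid S')\ \le\ \mathrm{val}(S')=\sum_tm_t\mathbf 1[m_t>L].$$

Finally, let $\xi_{i,t}$ be the average of $\xi_{i,t}(L)$ over a uniform $L\in[1.15,1.45]$. The mean of $L$ is $1.3$, and $m\Pr[L<m]\le\frac{1.45}{0.3}(m-1.15)_+$ for every $m\ge0$. The lemma follows. □

**Proof of Lemma 5.** We omit the subscript $t$. Since $2(N-1)_+\ge N\mathbf 1[N\ge2]$,

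$$2X\ \ge\ \sum_i\mu[o_i\in C,\ C\cap\mathrm{OPT}_{-i}\ne\emptyset].$$

Apply the BHK inequality at the vertex $g$, with $Y=Y'=S$, to the events $\{v,o_i\in C(g)\}$ and $\{g\leftrightarrow\mathrm{OPT}_{-i}\}$. Bounding $\Pr[R_S]$ by $1$ and summing over $v$ gives

$$\mu[o_i\in C,\ C\cap\mathrm{OPT}_{-i}\ne\emptyset]\ \ge\ \delta_i\Pr[g\leftrightarrow\mathrm{OPT}_{-i},\ g\not\leftrightarrow S]\ \ge\ \delta_i\sum_{j\ne i}\pi_j.$$

The last step holds because the events $\mathcal E_j$ are disjoint for different $j$.

Harris's inequality in $G-K_{i,t}$, applied to $w(C(o_i))$ and the event $g\leftrightarrow o_i$, shows that $J_i\le\delta_i$. Together with Lemma 4, this implies that $\hat\pi_i=(J_i-\xi_i)_+/1.3$ is at most both $\pi_i$ and $\delta_i/1.3$. Consequently,

$$2X\ \ge\ \sum_{i\ne j}\delta_i\hat\pi_j\ \ge\ \Big(\sum_i\delta_i\Big)\frac{(J-\xi)_+}{1.3}-\frac\sigma{1.3}.$$

Substituting $\sum_i\delta_i=m-P+X$ completes the proof. □

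## 5 Proof of the Direct Influence Lemma

On the way to Lemma 3 we prove the three-point inequality stated in the introduction.

**Theorem 2.** *Let $x,y,z$ be vertices of a finite undirected graph with independent edges, and let $q=\Pr[x\leftrightarrow y,\ x\not\leftrightarrow z]$. Then*
$$\Pr[x\leftrightarrow y\leftrightarrow z]-\Pr[x\leftrightarrow z]\Pr[y\leftrightarrow z]\ \le\ 2q\ln\frac{\Pr[x\leftrightarrow y]+q}{2q}.$$

**Notation and Observations.** Replace each vertex by a tree of edges of probability $1$, attaching its original edges at different leaves. This preserves all connection events. We may thus assume that every degree is at most three. By adding further leaves, we may also assume that $x,y,z$ are distinct vertices of degree one.

Explore $H$ by a randomized depth-first search from $x$. On first visiting a vertex, the search puts its edges, other than the edge of arrival, in a uniformly random order. There are at most two such edges. It takes them in turn, skipping any whose other endpoint has already been visited. It examines each remaining edge and, if the edge is present, searches recursively from the other endpoint. At any moment, the unexamined edges are independent and have their original probabilities.

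For a visited vertex $u$, let $D_u$ be the set of vertices visited strictly before $u$. Let $\mathcal F_u$ be the history up to the first visit to $u$, before its edges are ordered, and put

$$f_u=\Pr[x\leftrightarrow z\mid\mathcal F_u].$$

We say that a visited vertex $u$ *separates* a realization $H'$ if $y$ and $z$ are connected in $H'-D_u$ but not in $H'-(D_u\cup\{u\})$.

Let $T$ be the history up to the first visit to $y$, or the whole history if $y$ is never visited. Finally, let $\varphi(a)=a\ln(1/a)$, and let $\mathrm{Cov}$ denote the left side of Theorem 2.

**Proof Overview.** When $x,y,z$ are connected, the search meets a unique separating vertex, where a fair coin decides whether $y$ or $z$ is found first. We express $\mathrm{Cov}$ exactly in terms of this vertex. At the cost of a factor of two, we may then restrict to runs that find $y$ first. In such runs, every route to $z$ is still unexamined, so the correlation inequalities apply.

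**Bounds for the Search.**

**Claim 1.** *Fix a realization $H$ in which $x,y,z$ are connected. In every run of the search, exactly one vertex $u$ separates $H$. Given $\mathcal F_u$, the search visits $y$ before $z$ with probability $1/2$.*

*Proof.* Delete the vertices in the order in which they are visited. At first $y$ and $z$ are connected, and eventually $z$ is deleted. So exactly one deletion, say that of $u$, destroys the connection.

The vertex $u$ is not $x$, which has degree one. It is not $y$ or $z$, since the only neighbor of each is visited earlier. Thus $u$ is an interior vertex of a path from $y$ to $z$ that avoids $D_u$. Its two edges other than the edge of arrival are present, and they lead to different components of $H-(D_u\cup\{u\})$. One component contains $y$ and the other contains $z$. The search exhausts whichever one it enters first, and a fair coin at $u$ makes that choice. □

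**Claim 2.** $\displaystyle\mathrm{Cov}=\sum_u\mathbb E[1-f_u;\ u\text{ separates }H]$.

*Proof.* Let $H'$ be a realization independent of $H$ and of the search. Whether $u$ separates a realization depends only on edges with no endpoint in $D_u$, and $\mathcal F_u$ has examined none of these. So, given $\mathcal F_u$, the vertex $u$ separates $H$ and $H'$ with the same probability. Call it $\beta_u$, and set $\beta_u=f_u=0$ if $u$ is never visited.

If some vertex separates $H$, then $x,y,z$ are connected. Together with Claim 1, this gives

$$\Pr[x\leftrightarrow y\leftrightarrow z]=\sum_u\mathbb E[\beta_u].$$

Now suppose that $x\leftrightarrow z$ in $H$, so that the search visits $z$. Then exactly one vertex separates $H'$ if $y\leftrightarrow z$ in $H'$, and none does otherwise. Since $H$ and $H'$ are independent given $\mathcal F_u$,

$$\Pr[x\leftrightarrow z]\Pr[y\leftrightarrow z]=\sum_u\Pr[x\leftrightarrow z\text{ in }H,\ u\text{ separates }H']=\sum_u\mathbb E[f_u\beta_u].$$

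Subtracting the two identities proves the claim. □

**Claim 3.** *Let $Z=\Pr[x\leftrightarrow y,\ x\not\leftrightarrow z\mid T]$. Then $\mathrm{Cov}\le2\,\mathbb E[\varphi(Z)]$.*

*Proof.* Let $\mathcal S_u$ be the event that $u$ separates $H$ and the search enters the side of $y$ first. By Claims 1 and 2,

$$\mathrm{Cov}=2\sum_u\mathbb E[1-f_u;\ \mathcal S_u].$$

On $\mathcal S_u$, the history $T$ extends $\mathcal F_u$ and so determines $f_u$. It therefore suffices to show that

$$\sum_u(1-f_u)\Pr[\mathcal S_u\mid T]\le\varphi(Z)\tag{4}$$

for each history $T$ that reaches $y$ without visiting $z$. For other histories the left side is zero.

Fix such a history. Let $R$ be the set of unvisited vertices, and let $\Gamma$ be the path from $x$ to $y$ in the search tree. Call an unexamined edge between a visited vertex and $R$ *pending*. The search has finished with every visited vertex outside $\Gamma$, so all pending edges start on $\Gamma$. By the degree bound, each vertex of $\Gamma$ has at most one.

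List the pending edges as $e_1,\dots,e_M$, starting at $u_1,\dots,u_M$, in order from $x$ to $y$. Say that $e_j$ *succeeds* if it is present and its endpoint in $R$ is connected to $z$ within $R$. Define

$$a_j=\Pr[\text{none of }e_1,\dots,e_j\text{ succeeds}\mid T],\qquad Z_j=\Pr[\text{none of }e_j,\dots,e_M\text{ succeeds}\mid T].$$

Then $Z_1=Z$ and $Z_{M+1}=1$. We make three observations.

1. On $\mathcal S_u$, we have $u=u_j$, where $e_j$ is the last edge that succeeds. Indeed, the side of $z$ is untouched and is entered by the pending edge at $u$. All later vertices of $\Gamma$ lie on the side of $y$. Hence $\Pr[\mathcal S_{u_j}\mid T]\le Z_{j+1}-Z_j$.

2. We have $1-f_{u_j}\le a_j$. To see this, regard $e_1,\dots,e_j$ and $R$ as fixed. The event that one of these edges succeeds involves only edges unexamined in $T$. It therefore has probability $1-a_j$ given the earlier history $\mathcal F_{u_j}$ as well. Given that history, it implies $x\leftrightarrow z$.

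3. Harris's inequality gives $a_jZ_{j+1}\le Z$.

The left side of (4) is thus at most $\sum_ja_j(Z_{j+1}-Z_j)$. If $Z=0$, this vanishes by the third observation. Otherwise it is at most

$$Z\sum_j\Big(1-\frac{Z_j}{Z_{j+1}}\Big)\ \le\ Z\sum_j\ln\frac{Z_{j+1}}{Z_j}=\varphi(Z).\qquad\square$$

**Proof of Theorem 2.** Let $\mathcal G$ be the event that the search reaches $y$ without having visited $z$. Then $Z=0$ outside $\mathcal G$, and $\mathbb E Z=q$. By Claim 1, $\Pr[\mathcal G]=(\Pr[x\leftrightarrow y]+q)/2$. The log-sum inequality gives $\mathbb E\varphi(Z)\le q\ln(\Pr[\mathcal G]/q)$, and Claim 3 completes the proof. □

**Proof of Lemma 3.** Fix $t$ and a vertex $v$, and write $g=g_t$ and $S=S_t$. In the reduction to degree three, represent $v$, $g$, the members of $S$ and the members of OPT by distinct leaves, even if some of the original vertices coincide. Let $Y=S\cup\mathrm{OPT}$ and $Y_i=Y\setminus\{o_i\}$, so that $K_{i,t}$ corresponds to $C(Y_i)$. Run the search with $x=v$ and $y=g$. For $Y'\subseteq Y$, put

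$$Z(Y')=\Pr[v\leftrightarrow g,\ v\not\leftrightarrow Y'\mid T].$$

Write $\Pr_K$ for probabilities in a realization of $G-K$, and define

$$I_i(v)=\Pr[v\leftrightarrow g,\ C(v)\cap Y=\{o_i\}],\qquad J_i(v)=\mathbb E\big[\Pr\nolimits_{C(Y_i)}[v\leftrightarrow o_i]\,\Pr\nolimits_{C(Y_i)}[g\leftrightarrow o_i]\big].$$

Then $\sum_{v,i}w(v)I_i(v)=\mu_t[N=1]$ and $\sum_{v,i}w(v)J_i(v)=J_t$.

Condition on $C(Y_i)=K$, where $v\notin K$. The search then behaves exactly as in the network in which every edge meeting $K$ has probability zero. Apply Claim 3 in that network with $z=o_i$, and average over $K$. This gives

$$\begin{aligned}I_i(v)-J_i(v)&\le2\,\mathbb E\Big[\varphi\big(\Pr[v\leftrightarrow g,\ v\not\leftrightarrow o_i\mid T,C(Y_i)]\big);\ v\not\leftrightarrow Y_i\Big]\\&\le2\,\mathbb E\Big[Z(Y)\ln\frac{Z(Y_i)}{Z(Y)}\Big].\end{aligned}\tag{5}$$

The second step is Jensen's inequality. Given a history $T$ that reaches $g$, the event $v\not\leftrightarrow Y_i$ has probability $Z(Y_i)$, and on that event the argument of $\varphi$ has mean $Z(Y)/Z(Y_i)$.

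Next fix a history with $Z(Y)>0$. It reaches $g$ without visiting $Y$. Contract its visited vertices to a single vertex, and keep only the pending edges and the edges among unvisited vertices. In this network, $Z(Y')$ is the probability that the contracted vertex is not connected to $Y'$.

Let $Y^{(i)}=S\cup\{o_1,\dots,o_i\}$. The BHK inequality, with $\mathcal A$ and $\mathcal B$ both certain, gives

$$Z(Y_i)\,Z(Y^{(i)})\le Z(Y^{(i-1)})\,Z(Y).$$

Taking logarithms and telescoping, we find that $\sum_i\ln(Z(Y_i)/Z(Y))\le\ln(Z(S)/Z(Y))$.

Let $\mathcal G$ be the event that the search reaches $g$ without having visited OPT. Summing (5) over $i$ gives

$$\sum_i\big(I_i(v)-J_i(v)\big)\le2\,\mathbb E\Big[Z(Y)\ln\frac{Z(S)}{Z(Y)};\ \mathcal G\Big].\tag{6}$$

We now sum over $v$ with weights $w(v)$. By definition, $\sum_vw(v)\,\mathbb E[Z(Y);\mathcal G]=P_t$. If the component of $v$ contains $g$ and some optimal vertex, then Claim 1 shows that $\mathcal G$ has conditional probability at most $1/2$. Therefore

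$$\sum_vw(v)\,\mathbb E[Z(S);\mathcal G]\le P_t+\frac{m_t-P_t}2=\frac{m_t+P_t}2.$$

Applying the log-sum inequality to (6) yields

$$\mu_t[N=1]-J_t\le2P_t\ln\frac{m_t+P_t}{2P_t}.$$

Since $\mu_t[N=1]\ge m_t-P_t-X_t$, the lemma follows. □

## 6 An Upper Bound for the Greedy Algorithm

**Theorem 3.** *There are undirected instances, with $U=V$, on which every run of the greedy algorithm has $\mathrm{val}(\mathrm{GRD})<0.774\cdot\mathrm{val}(\mathrm{OPT})$.*

*Proof.* Let $k$ be large and even. Take a complete bipartite graph with $k$ left vertices of weight $1$ and $k/2$ right vertices of weight $0.3$. Give every edge probability $1/k$. We claim that greedy begins by selecting all of the right vertices.

Suppose that its first $\tau k$ choices are right vertices. As $k\to\infty$, the component of an unselected vertex converges to a two-type Poisson branching process. Each left vertex has on average $1/2$ children, and each right vertex has on average one child. A right vertex other than the root is a seed with probability $2\tau$. The exploration is dominated by a subcritical branching process whose size has bounded second moment. Hence marginal values converge as well, uniformly in $\tau\in[0,1/2]$.

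Let $x$ and $y$ be the probabilities that the process contains no seed, starting from a left vertex and from an unselected right vertex respectively. Let $\alpha$ and $\beta$ be the corresponding limiting marginal values, and put $c=(\frac12-\tau)y$. Conditioning on the children of the root gives

$$y=e^{x-1},\qquad x=e^{c-1/2},\qquad \beta=y(0.3+\alpha),\qquad \alpha=x\big(1+c(0.3+\alpha)\big).$$

Thus $x\in[e^{-1/2},1]$, $c=\frac12+\ln x$, and $\alpha=x(1+0.3c)/(1-xc)$. The inequality $\beta>\alpha$ rearranges to $0.3(1-xc/y)>x(1/y-1)$. Since $x\le y$, it suffices that

$$F(x)=0.3\big(\tfrac12-\ln x\big)-x(e^{1-x}-1)>0.$$

The function $F$ is convex on $(0,1]$, with $F(0.65)>0.0068$ and $0<F'(0.65)<0.042$. Its tangent at $0.65$ is therefore positive throughout $[e^{-1/2},1]$. So $\beta>\alpha$ for every $\tau\in[0,1/2]$, and by compactness the claim holds for large $k$.

Greedy therefore selects all right vertices and half of the left vertices, for a value of $(1.15-\frac12e^{-1/2}+o(1))k$. The set of all left vertices has value $(1+0.15(1-1/e)+o(1))k$. The ratio of these values tends to $0.7734\ldots$ □

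## A Omitted Proofs

**Proof of Lemma 6.** Put $\kappa=b\rho$, and define

$$\gamma=\kappa\Big(1-\frac\rho3-e^{-A/(2\kappa)}\Big),\qquad h=\ell\gamma,$$

with $\gamma=0$ at $\tau=0$ and $\tau=1$. In terms of $\zeta=e^{-\tau}\in[1/e,1]$,

$$\ell=0.35e\zeta,\qquad \rho=\tfrac7{52}e\zeta,\qquad A=1-\frac1{e\zeta},\qquad \kappa=\tfrac7{52}\min\{1-\zeta,\ 3(e\zeta-1)\}.$$

The maximum of $\kappa$ is attained at $\zeta=4/(3e+1)=0.4369\ldots$, and is less than $0.076$. We have $7/52\le\rho<0.37$ and $A/(2\kappa)\ge1/(6\rho)>0.45$. These bounds give $\gamma\ge0$ and $h\le0.956\,\ell\rho B$.

*The bound for one step.* Omit the subscript $t$, and let $\lambda=P/m$, $x=X/m$ and $\eta=\xi/m$. Define

$$j(\lambda)=1-\lambda-2\lambda\ln\frac{1+\lambda}{2\lambda}\in[0,1],\qquad \psi(\lambda)=(1-\lambda)j(\lambda),\qquad a=(1-\lambda)(j(\lambda)-\eta).$$

Note that $\psi(\lambda)-\eta\le a\le1$. Lemmas 3 and 5, together with $m\ge\ell$, give

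$$x+\frac\sigma{2.6m}\ \ge\ \rho(1-\lambda+x)(j(\lambda)-\eta-x).\tag{7}$$

We claim that

$$\min\{x,\rho\}+\frac\sigma{2.6m}\ \ge\ \rho\Big(a-\frac\rho3\Big).\tag{8}$$

This is clear if $x\ge\rho(a-\rho/3)$. Otherwise $x<\rho$ and $a>x/\rho+\rho/3>0$. Then $j(\lambda)-\eta\ge a$, so the right side of (7) is at least $\rho\,(a-x(1-a+x))$. Moreover,

$$x(1-a+x)\ \le\ x\Big(1-\frac\rho3-\frac{1-\rho}\rho x\Big)\ \le\ \frac{\rho(1-\rho/3)^2}{4(1-\rho)}\ \le\ \frac\rho3.$$

The last inequality is equivalent to $2\rho+\rho^2/3\le1$, which holds. This proves (8).

We next show that, for every $c\ge0$,

$$2c\lambda+\psi(\lambda)\ \ge\ 1-e^{-c}.\tag{9}$$

If $\lambda\ge1/2$, the left side is at least $c$, which suffices. If $\lambda<1/2$, expanding $\psi$ and using $\ln(1+\lambda)\le\lambda$ gives

$$\psi(\lambda)-\big(1-2\lambda+2\lambda\ln(2\lambda)\big)\ \ge\ \lambda^2\big(2\lambda-1-2\ln(2\lambda)\big)\ \ge\ 0.$$

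The minimum of $cu+1-u+u\ln u$ over $u\ge0$ is $1-e^{-c}$, so taking $u=2\lambda$ proves (9).

Combining (8) with (9) for $c=A/(2\kappa)$, we conclude that

$$AP+b\Big(\tilde X+\frac\sigma{2.6}\Big)\ \ge\ m\Big(A\lambda+\kappa\psi(\lambda)-\frac{\kappa\rho}3\Big)-\kappa\xi\ \ge\ m\gamma-\kappa\xi\ \ge\ h-0.076\,\xi.$$

*The integral.* Let $\Phi=\kappa(1-e^{-A/(2\kappa)})$, so that

$$\int_0^1h\,d\tau=0.35e\int_{1/e}^1\Big(\Phi-\frac{\kappa\rho}3\Big)\,d\zeta.$$

As a function of $(A,\kappa)$, $\Phi$ is concave, being the perspective of a concave function. It is also nondecreasing in both arguments. Since $A$ and $\kappa$ are concave in $\zeta$, so is $\Phi$. The trapezoid rule therefore underestimates its integral. Direct evaluation gives the following values.

| $\zeta$ | $1/e$ | $0.44$ | $0.5$ | $0.6$ | $0.7$ | $1$ |
|---|---|---|---|---|---|---|
| $\Phi$, rounded down | $0$ | $0.0499$ | $0.0578$ | $0.0523$ | $0.0402$ | $0$ |

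Hence $\int_{1/e}^1\Phi\,d\zeta>0.0211$. Also,

$$\int_{1/e}^1\frac{\kappa\rho}3\,d\zeta\ \le\ \Big(\frac7{52}\Big)^2\frac e3\int_{1/e}^1\zeta(1-\zeta)\,d\zeta\ <\ 0.0019.$$

It follows that $\int_0^1h\,d\tau>0.951\cdot0.0192>0.0182$. □

**Proof of Lemma 7.** We track the spread of the marginal values of the optimal vertices. Let $\bar d_t=\frac1k\sum_id_{i,t}$ and $Q_t=\sum_i(d_{i,t}-\bar d_t)^2$. Since $0\le d_{i,t}\le m_t$,

$$0\le Q_t\le\sum_i(m_t-d_{i,t})^2\le km_t\Delta_t.\tag{10}$$

Expanding $Q_{t+1}$ and using $d_{i,t}-\bar d_t\le\Delta_t$, we get

$$\begin{aligned}\sigma_t&=Q_{t+1}-Q_t+2\sum_i(d_{i,t}-\bar d_t)\delta_{i,t}+\frac1k\Big(\sum_i\delta_{i,t}\Big)^2\\&\le Q_{t+1}-Q_t+2\Delta_t(m_t+X_t)+O(1/k).\end{aligned}\tag{11}$$

Let $c_t=\omega_tb_t$ and $\chi_t=\mathbf 1[\theta_t>\theta^*]$. Since $\omega$ is nondecreasing,

$$c_{t-1}-c_t\le\omega_t(b_{t-1}-b_t)\le\frac{3\omega_t\theta_t\chi_t}k.$$

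Also $c_0=0$ and $c_{k-1}Q_k=O(1)$. Multiply (11) by $c_t/2.6$, sum by parts, and apply (10). This gives

$$\Big\langle\frac{\omega b\sigma}{2.6}\Big\rangle\le\Big\langle\omega\Delta\Big(\frac{b(m+X)}{1.3}+\frac{3\theta m\chi}{2.6}\Big)\Big\rangle+o(1).$$

Whenever $\omega_t>0$, we have $\Delta_t\le m_t\le1.15$. Using this and $X\le\rho m+(X-\tilde X)$, we obtain

$$\Big\langle\frac{\omega b\sigma}{2.6}\Big\rangle\le\langle\omega b(X-\tilde X)\rangle+\langle\omega\theta\Delta\Lambda\rangle+o(1),\qquad\text{where}\quad \Lambda=m\Big(\frac b\theta\cdot\frac{1+\rho}{1.3}+\frac{3\chi}{2.6}\Big).$$

Since $b\le B$, it remains to check that $\Lambda_t\le1$ whenever $\omega_t>0$. The ratio $b/\theta$ is largest at $\theta^*$, where it is less than $0.564$.

If $\chi_t=0$, then $\Lambda_t\le1.15\cdot0.564\cdot1.37/1.3<1$.

If $\chi_t=1$, then $\rho_t<0.16$, and $m_t\le0.6$ by Lemma 2(c). In this case $\Lambda_t\le0.6\,(0.564\cdot1.16/1.3+3/2.6)<0.995$. □
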